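# On the Strength of Lagrangian Cuts Spanned by a Few Benders Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Luedtke accelerate the generation of Lagrangian cuts for two-stage stochastic integer programs by searching only in the span of $K$ Benders cuts. We determine how much of the Lagrangian dual bound is lost when the right-hand sides carry noise of scale $\sigma$. Under complete mixed-integer recourse with scenario set $S$, an explicit choice of $K$ Benders cuts, together with the nearly tight first-stage rows, loses $O(\sigma^{-K}+\log|S|/|S|)$ in expectation. The exponent is exact for every instance with continuous recourse and a sufficiently wide general integer first stage, until $K$ reaches the rank $r$ of the Benders cuts. For these instances, with enough scenarios, the best dictionary of $M$ arbitrary vectors loses
$$\Theta\Big(\sum_{k=K}^{r-1}\sigma^{-k}M^{-K/(k+1-K)}\Big).$$
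With a binary first stage and continuous recourse, Benders cuts alone can lose $\Omega(1/\sigma)$ for every $K$, but a different finite dictionary restores the exponent $K$.

## 1 Introduction

We consider two-stage stochastic integer programs (SIPs) with a finite set $S$ of equally likely scenarios:
$$z_{\rm IP}=\min\Big\{c^\top x+\frac1{|S|}\sum_{s\in S}Q_{h^s}(x):x\in P\cap X\Big\},\qquad P=\{x\in\mathbb R^n:Ax\ge b\}.$$
For a right-hand side $h\in\mathbb R^m$, the recourse function is
$$Q_h(x)=\min\{q^\top y:Wy=h-Tx,\ y\ge0,\ y\in Y\}.$$
The sets $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^{n_y}$ impose integrality on some coordinates.

Benders cuts underestimate $Q_h$ through its linear programming (LP) relaxation. Lagrangian cuts [20, 23] come from single-scenario mixed-integer programs (MIPs). Together they attain the bound $z_D$ of dual decomposition [4, 5], but finding the best one can take many MIP solves. Chen and Luedtke [5] therefore restrict its coefficient vector to the span of $K$ Benders cuts, and they observe that moderate values of $K$ close most of the gap.

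There is no evident reason for this to work, since Benders cuts ignore integrality. We ask what each additional Benders cut in the span is worth, and whether other vectors would do better.

Later work accelerates Lagrangian cuts by partitioning scenarios [16], or enlarges the family to close the duality gap [2, 6, 10]. Restricted multipliers are studied by Daryalal et al. [9], who characterize the resulting bound in primal terms. Kothari et al. [15] also restrict them, and prove convergence to $z_D$ when the restriction is updated. Dey et al. [11] analyze unrestricted dual decomposition on random packing problems. We know of no estimate of the loss from the restriction in [5] as a function of $K$.

The closest theory is asymptotic integer programming. Gomory [12] showed that one LP basis governs an integer program when all its basic variables are large. Wolsey [22] extended Gomory's relaxation by retaining the sign constraints of some basic variables. Romeijnders et al. [21] use this theory to bound the error of convex approximations of $Q_h$, and Oertel et al. [18] use it to study typical right-hand sides. The case $K=1$ of our upper bound is a form of Gomory's phenomenon. Larger $K$ concerns the thin set of right-hand sides on which a single basis is not enough. For special sets, mixing inequalities [13] show that strong cuts can be combinations of LP rows. Bodur and Luedtke [3] exploit a similar idea by rounding pairs of Benders cuts.

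We obtain four results.

1. Up to first-stage rows, every strongest Lagrangian cut at a point is a convex combination of Benders cuts that are tight nearby. If $d$ basic variables of the recourse LP are small, then $d+1$ Benders cuts span it (Section 3).
2. Under noise of scale $\sigma$, each additional Benders cut gains one power of $\sigma$, down to a sampling term (Theorem 7).
3. For a general integer first stage and continuous recourse, we determine the optimal loss over all dictionaries of $M$ vectors, up to constants, for every instance (Theorem 13). In particular, no fixed finite dictionary has a better exponent than the Benders cuts.
4. For a binary first stage, Benders cuts can be the wrong dictionary. Under continuous recourse we construct one with the optimal worst-case exponent (Theorem 14).

## 2 Preliminaries

### 2.1 Benders Cuts and Lagrangian Cuts

The matrices $A,T,W$ are integer, and at least one variable is integer. We assume throughout that

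- **(A1)** $Q_h(x)$ is finite for all $h$ and $x$;
- **(A2)** $P=\operatorname{conv}(P\cap X)\neq\emptyset$.

Feasibility cuts are then unnecessary. By (A1), $D=\{\mu:W^\top\mu\le q\}$ is a nonempty polytope, and
$$\ell(u):=\min\{q^\top y:Wy=u,\ y\ge0\}=\max_{\mu\in D}\mu^\top u .$$
The faces of $D$ have the form $D_J=\{\mu\in D:W_j^\top\mu=q_j,\ j\in J\}$. A vertex $\mu$ gives the Benders cut $\mu^\top Tx+\theta\ge\mu^\top h$, and we call $T^\top\mu$ a *Benders vector*. Let $\mathcal V_0$ be the set of Benders vectors and $r$ the dimension of its linear span.

Let $G_h=\{(x,y)\in X\times Y:Ax\ge b,\ Tx+Wy=h,\ y\ge0\}$. The *Lagrangian cut* with vector $\pi$ is
$$\pi^\top x+\theta\ge\overline Q^*_h(\pi):=\inf\{\pi^\top x+q^\top y:(x,y)\in G_h\}.$$
Its value at $x$ is $\psi_h(\pi,x)=\overline Q^*_h(\pi)-\pi^\top x$.

The set $\operatorname{conv}(G_h)$ is a polyhedron by Meyer's theorem [17], whose proof needs only the matrices to be rational. Hence, for $x\in P$,
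$$F_h(x):=\min\{q^\top y:(x,y)\in\operatorname{conv}(G_h)\}=\max_\pi\psi_h(\pi,x).$$
We call a maximizing $\pi$ *exact at $x$*. By [4, 5],
$$z_D=\min_{x\in P}\Big\{c^\top x+\frac1{|S|}\sum_{s\in S}F_{h^s}(x)\Big\}.$$

### 2.2 Restricted Separation

A *dictionary* is a finite set $\mathcal V\subset\mathbb R^n$. For $K\ge1$, let $U_K(\mathcal V)$ be the union of the subspaces spanned by at most $K$ of its elements. Let $z_K$ be the master bound given by $x\in P$ and all Lagrangian cuts with $\pi\in U_K(\mathcal V)$. The restricted methods of [5] generate cuts of this kind with $\mathcal V\subseteq\mathcal V_0$.

Let $\Delta$ be the largest absolute subdeterminant of $\begin{bmatrix}A&0\\T&W\end{bmatrix}$, and let $n_I$ be the number of integer variables in $G_h$. Define
$$\rho=n_I\Delta,\qquad \tau=n\rho\Delta,\qquad \Gamma=\rho\Big(\|q\|_1+\max_{v\in\mathcal V_0}\|v\|_1\Big).$$
Let $R(x)$ be the span of the *nearly tight* first-stage rows, meaning the rows $a_i$ with $a_i^\top x-b_i\le\rho\|a_i\|_1$.

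The *deficit* of a set $\Pi$ at $x$ is
$$e_h(x,\Pi)=F_h(x)-\sup_{\pi\in\Pi}\psi_h(\pi,x).$$
We define the loss without and with the nearly tight rows:
$$\mathcal L_K(\mathcal V)=\sup_{x\in P}\frac1{|S|}\sum_{s}e_{h^s}\big(x,U_K(\mathcal V)\big),$$
$$\mathcal L^+_K(\mathcal V)=\sup_{x\in P}\frac1{|S|}\sum_{s}e_{h^s}\big(x,U_K(\mathcal V)+R(x)\big).$$
Thus $\mathcal L_K^+\le\mathcal L_K$. The two deficits agree away from the boundary of $P$, where $R(x)=\{0\}$.

**Proposition 1.** *(a) $\mathcal L_K(\mathcal V)$ is the supremum of $z_D-z_K$ over all $c$ for which $z_D$ is finite.*

*(b) If a master solution $(\hat x,\hat\theta)$ violates no cut with $\pi\in U_K(\mathcal V)+R(\hat x)$, its objective value is at least $z_D-\mathcal L_K^+(\mathcal V)$.*

*Proof.* In (b), each $\hat\theta_s$ is at least $F_{h^s}(\hat x)$ minus the deficit, and averaging proves the claim. The same argument gives $z_D-z_K\le\mathcal L_K(\mathcal V)$.

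Conversely, fix $x\in P$. Let $c$ be the average over scenarios of vectors exact at $x$. Then $x$ attains $z_D$, so $z_D-z_K$ is at least the average deficit at $x$. ∎

### 2.3 Proximity

We use the following refinement of a theorem of Cook et al. [7].

**Theorem 2** (Paat, Weismantel and Weltge [19, Theorem 2]). *Consider a MIP in inequality form with $n_I$ integer variables, a real right-hand side, and an integer matrix whose subdeterminants are at most $\Delta$ in absolute value. Suppose that the MIP and its LP relaxation have optimal solutions. Then every optimal solution of either problem is within $\ell_\infty$-distance $n_I\Delta$ of an optimal solution of the other.*

Writing equations as pairs of inequalities and adding sign constraints does not increase $\Delta$. By Meyer's theorem, such a MIP has an optimal solution whenever it is feasible and its relaxation has one.

## 3 Localization of Lagrangian Cuts

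We first relate exact vectors at $\hat x$ to Benders cuts at a nearby point.

**Theorem 3.** *Let $\pi$ be exact at $\hat x\in P$. There is $x'\in P$ with $\|x'-\hat x\|_\infty\le\rho$ such that the following hold, where $E$ is the face of $D$ maximizing $\mu^\top(h-Tx')$.*

*(a) $\pi=v+a$ for some $v\in T^\top E$ and $a\in R(\hat x)$.*

*(b) For every $\tilde v\in T^\top E$, $\ \psi_h(\tilde v+a,\hat x)\ge F_h(\hat x)-2\rho\|\tilde v-v\|_1$.*

*(c) $F_h(\hat x)\le\ell(h-T\hat x)+\Gamma$.*

*Proof.* Choose $(\hat x,\hat y)\in\operatorname{conv}(G_h)$ with $q^\top\hat y=F_h(\hat x)$. Since $\pi$ is exact, this point minimizes $\pi^\top x+q^\top y$ over $\operatorname{conv}(G_h)$. It is therefore a convex combination of optimal solutions of the MIP defining $\overline Q_h^*(\pi)$.

By Theorem 2, each of these solutions is within distance $\rho$ of an optimal LP solution. The same convex combination of the LP solutions is an optimal LP solution $(x',y')$ with
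$$\|(x',y')-(\hat x,\hat y)\|_\infty\le\rho,\qquad q^\top y'=\ell(h-Tx').$$
Hence $F_h(\hat x)\le\ell(h-Tx')+\rho\|q\|_1\le\ell(h-T\hat x)+\Gamma$, which is (c).

LP duality gives $\pi=T^\top\mu+A^\top\lambda$, where $\mu\in E$ and $\lambda\ge0$ is supported on rows tight at $x'$. These rows are nearly tight at $\hat x$. This proves (a) with $v=T^\top\mu$ and $a=A^\top\lambda$.

For (b), put $\tilde\pi=\tilde v+a$. By complementary slackness, $(x',y')$ is also LP-optimal for the objective $\tilde\pi^\top x+q^\top y$. Theorem 2 then gives a MIP optimum $(z,y)$ for this objective with $\|z-\hat x\|_\infty\le2\rho$. Therefore
$$\psi_h(\tilde\pi,\hat x)=\big[\pi^\top(z-\hat x)+q^\top y\big]+(\tilde v-v)^\top(z-\hat x)\ge F_h(\hat x)-2\rho\|\tilde v-v\|_1.\qquad∎$$

The point $x'$ is unknown, but one LP solve at $\hat x$ confines the face $E$. We break ties lexicographically. Let $\mathcal B$ be the set of bases of $W$ that are dual feasible for the cost $q+(\epsilon,\epsilon^2,\dots,\epsilon^{n_y})$ for all small $\epsilon>0$. These bases are dual feasible for $q$. Their cones $\{u:W_B^{-1}u\ge0\}$ are the normal cones of the perturbed dual polytope, so they cover $\mathbb R^m$ and have disjoint interiors.

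Given $h$ and $\hat x$, choose $B\in\mathcal B$ whose cone contains $h-T\hat x$. Write $y^B$ and $\mu^B$ for its primal and dual solutions.

**Proposition 4.** *Let $J=\{j\in B:y_j^B>\tau\}$. If $\|x'-\hat x\|_\infty\le\rho$, then every maximizer of $\mu^\top(h-Tx')$ over $D$ lies in $D_J$. Moreover, $\dim D_J\le m-|J|$.*

*Proof.* We use the standard sensitivity argument of [7]. Let $y'$ be optimal for $\ell(h-Tx')$. Decompose $(x'-\hat x,y'-y^B)$ into a sum of minimal-support vectors of $\ker[T\ W]$ that agree with it in sign. By Cramer's rule, each summand is a multiple of an integer vector with entries at most $\Delta$ in absolute value.

Let $(0,g)$ be the sum of the summands whose $x$-part is zero. Then $y^B+g$ is feasible at $\hat x$, so $q^\top g\ge0$. Consequently $y''=y'-g$, which is feasible at $x'$, is optimal there.

Every other summand $(g_x,g_y)$ satisfies $\|g_y\|_\infty\le\Delta\|g_x\|_1$. Summing gives
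$$\|y''-y^B\|_\infty\le\Delta\|x'-\hat x\|_1\le\tau.$$
Thus $y''_j>0$ for $j\in J$, and complementary slackness proves the first claim. The second holds because the columns indexed by $J$ are independent. ∎

This suggests the following choice of vectors.

> **Selection rule.** Remove from $B$ the $\min\{K-1,m\}$ variables with the smallest values, leaving a set $J'$. Choose $\mu^B$ and at most $K-1$ further vertices that together affinely span $D_{J'}$. Let $V$ be the linear span of their Benders vectors.

If $\mu^B$ is nondegenerate, the further vertices are obtained by one dual simplex pivot on each removed variable. The rule can fail only on the set $Z_K$, where
$$Z_k=\bigcup_{B\in\mathcal B}\ \bigcup_{I\subseteq B,\ |I|=k}\big\{u:W_B^{-1}u\ge0,\ (W_B^{-1}u)_i\le\tau\text{ for }i\in I\big\}.$$

**Theorem 5.** *The selection rule satisfies $e_h(\hat x,V)\le\Gamma$. If $h-T\hat x\notin Z_K$, then every vector exact at $\hat x$ lies in $V+R(\hat x)$. If $K\ge r$, then $\mathcal L_K^+(\mathcal V_0)=0$.*

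*Proof.* We have $\psi_h(T^\top\mu^B,\hat x)\ge\ell(h-T\hat x)$, so the first claim follows from Theorem 3(c).

If $h-T\hat x\notin Z_K$, then at most $K-1$ basic variables are at most $\tau$. Hence $J'\subseteq J$, and the face in Theorem 3 satisfies $E\subseteq D_J\subseteq D_{J'}$. Thus $T^\top E\subseteq V$, and Theorem 3(a) proves the second claim.

If $K\ge r$, then $T^\top D\subseteq U_K(\mathcal V_0)$, and Theorem 3(a) proves the third. ∎

The rows that are exactly tight at $\hat x$ need only one dimension of the search space in total. Adding nonnegative multiples of these rows to $\pi$ cannot decrease $\psi_h(\pi,\hat x)$. Any linear combination of them can therefore be replaced by a large multiple of their sum.

## 4 Strength of Restricted Separation

From now on the vectors $h^s$ are independent, but not necessarily identically distributed. The upper bounds assume that one of the following holds for all scenarios.

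- **(Ua)** The density $f_s$ of $h^s$ satisfies $f_s(u)\le e^{\|u-u'\|_1/\sigma}f_s(u')$ for all $u,u'$.
- **(Ub)** The coordinates of $h^s$ are independent and have densities at most $1/\sigma$.

Adding independent Laplace noise of scale $\sigma$ to each coordinate of arbitrary scenarios gives (Ua). Normal or uniform noise gives (Ub). Implied constants in this section do not depend on $b$, $\sigma$, $|S|$ or the dictionary size $M$.

### 4.1 Upper Bound for Benders Cuts

Let $w$ be the largest $\ell_1$-norm of a column of $W$, and put
$$\beta_k=\begin{cases}\binom mk(\tau w/\sigma)^k&\text{under (Ua)},\\[2pt] \Delta\binom{n_y}m\binom mk(\tau/\sigma)^k&\text{under (Ub)},\end{cases}\qquad \eta=\frac{n\ln(9|S|n_y^m)}{|S|}.$$
The master solution depends on all scenarios, so we need an estimate that is uniform in $x$.

**Proposition 6.** *Let $\phi_k(x)$ be the number of scenarios with $h^s-Tx\in Z_k$. Then*
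$$\mathbb E\max_{x\in\mathbb R^n}\frac{\phi_k(x)}{|S|}\le2\beta_k+\eta .$$

*Proof.* We first show that $\Pr[h^s-Tx\in Z_k]\le\beta_k$ for fixed $x$. Fix $B$ and $I$, and let $t=W_B^{-1}(h^s-Tx)$.

Under (Ua), we shift the cone, as in analyses of the shadow simplex method [8]. Increasing $t_i$ by $\tau$ multiplies the density of $t$ by at least $e^{-\tau w/\sigma}$. On every line parallel to axis $i$, the mass of $0\le t_i\le\tau$ is therefore at most $1-e^{-\tau w/\sigma}\le\tau w/\sigma$ times the mass of $t_i\ge0$. Applying this successively for $i\in I$ gives
$$\Pr[t\ge0,\ t_I\le\tau]\le(\tau w/\sigma)^k\Pr[t\ge0].$$
The probabilities $\Pr[t\ge0]$ sum to one over $B\in\mathcal B$. Summing over $B$ and $I$ gives the claim.

Under (Ub), choose a nonsingular $k\times k$ submatrix in rows $I$ of $W_B^{-1}$. By Jacobi's complementary minor identity, its determinant has absolute value at least $1/\Delta$. Conditioning on the other coordinates of $h^s$ gives $\Pr[0\le t_I\le\tau]\le\Delta(\tau/\sigma)^k$. Sum over $B$ and $I$.

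We now use a sample compression argument. At a maximizer of $\phi_k$, choose for each counted scenario a polyhedron in the definition of $Z_k$ that contains $h^s-Tx$. These conditions define a nonempty polyhedron of maximizers. A minimal face of it is the solution set of at most $n$ linearly independent equations of the form
$$\big(W_B^{-1}(h^s-Tx)\big)_i=0\quad\text{or}\quad\big(W_B^{-1}(h^s-Tx)\big)_i=\tau .$$
So the maximum is attained at the least-norm solution of one of at most $(2m|\mathcal B||S|+1)^n\le(3|S|n_y^m)^n$ such systems.

The solution $\bar x$ of a given system depends on at most $n$ scenarios. Conditioning on them gives
$$\mathbb E\,e^{\phi_k(\bar x)}\le e^n\big(1+(e-1)\beta_k\big)^{|S|}\le e^{n+2\beta_k|S|}.$$
By Jensen's inequality,
$$\mathbb E\max_x\phi_k(x)\le n\ln(3|S|n_y^m)+n+2\beta_k|S|.$$
Since $3e<9$, the result follows. ∎

**Theorem 7.** *Under (Ua) or (Ub),*
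$$\mathbb E\,\mathcal L_K^+(\mathcal V_0)\le\Gamma(2\beta_K+\eta).$$
*The bound remains valid if, for each scenario and point $x$, the search is confined to $V+R(x)$ with $V$ given by the selection rule.*

*Proof.* By Theorem 5, the sum of the deficits at $x$ is at most $\Gamma\phi_K(x)$. Apply Proposition 6. ∎

For example, under (Ua) with $\sigma\ge2m\tau w$, we have $\beta_K\le2^{-K}$. A basis size of $K=\lceil\log_2|S|\rceil$ then gives expected loss at most $\Gamma(2/|S|+\eta)$.

### 4.2 Choice of the Dictionary

We next allow vectors other than Benders vectors. The construction is a form of multistage vector quantization [14].

**Proposition 8.** *Let $C$ be a polytope whose linear span has dimension $k+1>K$. For every $M\ge1$ there is a set $\mathcal V$ of at most $M$ vectors such that every point of $C$ is within distance $O(M^{-K/(k+1-K)})$ of $U_K(\mathcal V)\cap C$. The constant depends only on $C$.*

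*Proof.* For bounded $M$, one point of $C$ suffices, so let $M$ be large. Work in the span of $C$ and put $j=k+1-K$.

Every unit vector has a basis in which its first $K$ coordinates lie in $(1,2)$ and its last $j$ coordinates lie in $(-1,1)$. This condition is open, so finitely many bases serve the whole unit sphere. For each of these bases and an integer $p\ge1$, include the vectors with coordinates
$$(e_i,\ p^{-i}g),\qquad 1\le i\le K,\quad g\in\{-p,\dots,p\}^j .$$
There are $O(p^j)$ of them, so we may take $p=\Theta(M^{1/j})$.

Let $(\gamma_1,\dots,\gamma_K,u_0)$ be such coordinates of a unit vector. For $i=1,\dots,K$, let $g_i$ be a nearest integer vector to $p^iu_{i-1}/\gamma_i$, and set $u_i=u_{i-1}-\gamma_ip^{-i}g_i$. By induction, $\|g_i\|_\infty\le p$ and $\|u_i\|_\infty\le p^{-i}$. Thus $\sum_i\gamma_i(e_i,p^{-i}g_i)$ approximates the unit vector within $O(\epsilon)$, where $\epsilon=M^{-K/j}$. By scaling, every point of $C$ is within $O(\epsilon)$ of $U_K(\mathcal V)$.

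It remains to put the approximation inside $C$. If $0\in\operatorname{aff}C$, it already lies in $\operatorname{aff}C$. Otherwise, $\operatorname{aff}C$ is given within the span by an equation $a^\top v=1$. Dividing the approximation $v$ by $a^\top v=1+O(\epsilon)$ puts it in $\operatorname{aff}C$. In either case, every point of $C$ is within $\kappa\epsilon$ of $U_K(\mathcal V)\cap\operatorname{aff}C$ for a constant $\kappa$.

Finally, move the given point by $O(\epsilon)$ toward a fixed relative interior point of $C$, so that its $\kappa\epsilon$-neighborhood in $\operatorname{aff}C$ lies in $C$. Approximate the moved point. ∎

For $1\le K<r$, define
$$\Phi_K(\sigma,M)=\sum_{k=K}^{r-1}\sigma^{-k}M^{-K/(k+1-K)} .$$

**Theorem 9.** *Let $1\le K<r$ and $M\ge|\mathcal V_0|$. There is a dictionary $\mathcal V$ of size at most $M$ such that, under (Ua) or (Ub),*
$$\mathbb E\,\mathcal L_K^+(\mathcal V)=O\Big(\sum_{k=K}^{r-1}(\sigma^{-k}+\eta)M^{-K/(k+1-K)}\Big).$$

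*Proof.* For a nonempty face $E$ of $D$, write $k_E+1$ for the dimension of the linear span of $T^\top E$. Then $k_E\le\min\{\dim E,r-1\}$.

Start with $\mathcal V_0$. Divide the remaining budget equally among the faces with $k_E\ge K$, and apply Proposition 8 to each $T^\top E$. If a share is less than one, then $M$ is bounded and a Benders vector in $T^\top E$ gives the same estimate.

Given $h$ and $x$, take $E$ from Theorem 3. If $k_E<K$, then $T^\top E\subseteq U_K(\mathcal V_0)$ and the deficit is zero. Otherwise, Theorem 3(b) bounds the deficit by $O(M^{-K/(k_E+1-K)})$. In that case Proposition 4 shows that at least $\dim E\ge k_E$ basic variables are at most $\tau$, so $h-Tx\in Z_{k_E}$.

The sum of the deficits at $x$ is therefore $O\big(\sum_{k=K}^{r-1}\phi_k(x)M^{-K/(k+1-K)}\big)$. Apply Proposition 6. ∎

### 4.3 Lower Bound for Every Dictionary

We now show that these bounds are tight for every instance satisfying the following condition.

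- **(L)** $X=\mathbb Z^n$ and $Y=\mathbb R^{n_y}$. The set $P$ contains the $\ell_\infty$-ball of radius $2\rho+1$ about an integer point $x^0$. For a constant $\alpha>0$, each $h^s$ has density at least $\alpha\sigma^{-m}$ on the Euclidean ball of radius $\alpha\sigma$ about $Tx^0$.

The density condition holds for Laplace or normal noise whenever the means are within $O(\sigma)$ of $Tx^0$. The proof needs a suitable face of $D$, and the fact that every vector in the image of that face is needed by some scenario.

**Proposition 10.** *For $1\le k\le r-1$, there is a $k$-dimensional face $E$ of $D$ such that $T^\top E$ has dimension $k$ and $0\notin\operatorname{aff}(T^\top E)$.*

*Proof.* If $0\notin\operatorname{aff}(T^\top D)$, then $T^\top D$ has dimension $r-1$. Otherwise it has dimension $r$ and, being bounded, has a facet whose affine hull misses the origin. In either case it has a $k$-dimensional face $C$ with $0\notin\operatorname{aff}C$.

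For $v\in C$, choose a vertex of $\{\mu\in D:T^\top\mu=v\}$ and take the smallest face of $D$ containing it. This face maps into $C$. Moreover, $T^\top$ is injective on its affine hull, since otherwise the chosen vertex could be moved in two opposite directions without changing its image. The images of these finitely many faces cover $C$, so one of them has dimension $k$. ∎

Fix $x^\circ\in(0,1)^n$ lying on no rational hyperplane. For a nonempty face $E$ of $D$, put $\ell_E(u)=\max_{\mu\in E}\mu^\top u$.

**Proposition 11.** *Let $X=\mathbb Z^n$, $Y=\mathbb R^{n_y}$ and $\pi\in T^\top E$. There are $t\in\mathbb R^n$ and affinely independent $z^0,\dots,z^n\in\mathbb Z^n$ such that*

- *$\|t-x^\circ\|_\infty\le\rho$ and $\|z^i-t\|_\infty\le\rho$ for all $i$;*
- *$x^\circ$ is interior to $\operatorname{conv}\{z^0,\dots,z^n\}$;*
- *every $z^i$ minimizes $\pi^\top z+\ell_E(Tt-Tz)$ over $\mathbb Z^n$.*

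*Proof.* Write $E=D_J$ and $\pi=T^\top\mu$ with $\mu\in E$. By LP duality, the minimization in the statement is the MIP
$$\min\{\pi^\top z+q^\top y:Tz+Wy=Tt,\ y_j\ge0\ (j\notin J),\ z\in\mathbb Z^n\}.$$
Every solution of its LP relaxation has value at least $\mu^\top Tt=\pi^\top t$, so $(t,0)$ is LP-optimal. Let $\mathcal Z(t)$ be the set of integer minimizers $z$ with $\|z-t\|_\infty\le\rho$. By Theorem 2, it is nonempty.

Consider the correspondence
$$t\ \longmapsto\ x^\circ+t-\operatorname{conv}\mathcal Z(t).$$
It maps the box $x^\circ+[-\rho,\rho]^n$ into itself and has nonempty compact convex values. Only finitely many $z$ can occur, and $\{t:z\in\mathcal Z(t)\}$ is closed for each of them. The correspondence therefore has a closed graph.

Kakutani's fixed point theorem gives $t$ in the box with $x^\circ\in\operatorname{conv}\mathcal Z(t)$. By Carathéodory's theorem, $x^\circ$ is a convex combination, with positive weights, of affinely independent points of $\mathcal Z(t)$. There are $n+1$ of them because $x^\circ$ lies on no rational hyperplane. ∎

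**Theorem 12.** *Assume (L) and $1\le K<r$. There are constants $\gamma,\sigma_0>0$ such that, for all $\sigma\ge\sigma_0$, all $M\ge1$ and every dictionary $\mathcal V$ of size at most $M$,*
$$\mathbb E\,\mathcal L_K(\mathcal V)\ \ge\ \mathbb E\,\mathcal L_K^+(\mathcal V)\ \ge\ \gamma\,\Phi_K(\sigma,M).$$

*Proof.* Translate so that $x^0=0$. Then $P$ contains the box of radius $2\rho$ about $x^\circ$, so $R(x^\circ)=\{0\}$. Put $U=U_K(\mathcal V)$. It suffices to prove, for each scenario and each $K\le k\le r-1$, that
$$\mathbb E\,e_{h^s}(x^\circ,U)=\Omega\big(\sigma^{-k}M^{-K/(k+1-K)}\big).\tag{1}$$
Take $E$ from Proposition 10 and let $C=T^\top E$.

*Step 1: half of $C$ is far from $U$.* We use a volume argument familiar from sparse approximation [1]. Consider the points of $C$ within Euclidean distance $\delta$ of one linear subspace of dimension at most $K$. Form the pyramid over these points with apex $0$. It lies in a fixed ball of the $(k+1)$-dimensional span of $C$. It also lies within distance $\delta$ of the projection of the subspace onto that span. Its volume is therefore $O(\delta^{k+1-K})$.

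The height of the pyramid is the fixed positive distance from $0$ to $\operatorname{aff}C$. Its base thus has $k$-volume $O(\delta^{k+1-K})$. Since $U$ is a union of at most $M^K$ subspaces, we can choose $\delta=\Theta(M^{-K/(k+1-K)})$ so that
$$C'=\{\pi\in C:\operatorname{dist}(\pi,U)\ge\delta\}$$
has at least half the $k$-volume of $C$.

*Step 2: vectors in $C'$ arise from a set of volume $\Omega(1)$.* Let $H\subseteq\mathbb R^m$ be the $k$-dimensional linear space parallel to $E$. For $u\in H^\perp$ and any $u'$,
$$\ell_E(u+u')=\ell_E(u)+\ell_E(u').\tag{2}$$
We may therefore replace $Tt$ in Proposition 11 by its orthogonal projection onto $H$. This projection lies in a fixed compact ball $H_0\subset H$.

Let $\Sigma$ be the finite family of lattice simplices in $[-2\rho-1,2\rho+1]^n$ that have $x^\circ$ in their interior. For $\zeta\in\Sigma$ and $v\in H$, let $\pi_\zeta(v)$ be the unique $\pi$ for which $\pi^\top z+\ell_E(v-Tz)$ has the same value at all vertices $z$ of $\zeta$. The map $\pi_\zeta$ is Lipschitz. Let $H_\zeta$ be the compact set of $v\in H_0$ for which this common value is the minimum over $\mathbb Z^n$.

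By Proposition 11, the sets $\pi_\zeta(H_\zeta)$ cover $C$. A Lipschitz map increases $k$-volume by at most a constant factor. Hence, for some $\zeta$, the compact set
$$H'=\{v\in H_\zeta:\pi_\zeta(v)\in C'\}$$
has $k$-volume at least a positive constant independent of $\mathcal V$.

*Step 3: the corresponding scenarios have probability $\Omega(\sigma^{-k})$.* The vectors whose maximizing face in $D$ is exactly $E$ form a nonempty open cone in $H^\perp$. Fix a compact ball $H_1$ of $H^\perp$ inside this cone, of positive radius, whose elements have norm at most $\alpha/2$. Consider
$$h=\sigma u+v,\qquad u\in H_1,\quad v\in H' .\tag{3}$$
These vectors form a set of volume $\Omega(\sigma^{m-k})$. For large $\sigma$ it lies in the ball of radius $\alpha\sigma$, so by (L) it has probability $\Omega(\sigma^{-k})$.

*Step 4: each of these scenarios has deficit $\Omega(\delta)$.* For $h$ as in (3), identity (2) gives
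$$Q_h(z)=\ell(h-Tz)\ge\sigma\ell_E(u)+\ell_E(v-Tz)\qquad\text{for all }z.$$
At the vertices of $\zeta$, equality holds once $\sigma$ exceeds a constant. Indeed, $v-Tz$ is bounded there, while $\sigma u$ favors $E$ over every vertex of $D$ outside $E$ by $\Omega(\sigma)$.

The vertices of $\zeta$ lie in $P$. It follows that the Lagrangian cut with vector $\pi^*=\pi_\zeta(v)$ is tight at all of them. Let $\kappa>0$ be the radius of a ball about $x^\circ$ contained in every simplex of $\Sigma$. For any $\pi$, taking minima over the vertices $z$ of $\zeta$,
$$\begin{aligned}\psi_h(\pi,x^\circ)&\le\min_z\{\pi^\top(z-x^\circ)+Q_h(z)\}\\&=\psi_h(\pi^*,x^\circ)+\min_z(\pi-\pi^*)^\top(z-x^\circ)\\&\le F_h(x^\circ)-\kappa\|\pi-\pi^*\|_2 .\end{aligned}$$
Since $\pi^*\in C'$, we obtain $e_h(x^\circ,U)\ge\kappa\delta$. Together with Step 3, this proves (1). ∎

The proof treats one scenario at a time. It therefore also applies when each scenario has its own dictionary of size $M$, chosen with knowledge of all the other scenarios.

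**Theorem 13.** *Assume (L) and either (Ua) or (Ub). Let $1\le K<r$, $|S|\ge2$, and let $\sigma$ be sufficiently large.*

*(a) If $|S|/\ln|S|\ge\sigma^K$, then $\mathbb E\,\mathcal L_K^+(\mathcal V_0)=\Theta(\sigma^{-K})$.*

*(b) If $|S|/\ln|S|\ge\sigma^{r-1}$, then, uniformly in $M\ge|\mathcal V_0|$,*
$$\inf_{|\mathcal V|\le M}\mathbb E\,\mathcal L_K^+(\mathcal V)=\Theta\big(\Phi_K(\sigma,M)\big).$$

*Proof.* Since $\eta=O(\ln|S|/|S|)$, the upper bounds follow from Theorems 7 and 9. The lower bounds follow from Theorem 12. ∎

When $\sigma\ge M^{K/2}$, the first term of $\Phi_K$ is the largest, and the optimal loss is $\Theta((M\sigma)^{-K})$. Doubling the dictionary then has the same effect on this rate as doubling the noise. For larger dictionaries, the rarer scenarios with more than $K$ small basic variables determine the loss.

## 5 Binary Variables and Deterministic Rows

### 5.1 Binary First-Stage Variables

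If $P=[0,1]^n$, then $R(x)=\mathbb R^n$ and the upper bounds of Section 4 are vacuous. The relevant loss is then $\mathcal L_K$, which allows no additional first-stage rows.

**Theorem 14.** *Consider instances with $P\subseteq[0,1]^n$, $X=\mathbb Z^n$ and $Y=\mathbb R^{n_y}$.*

*(a) For every instance and every $K$, there is a finite dictionary $\mathcal V$, independent of the scenarios, such that $\mathbb E\,\mathcal L_K(\mathcal V)\le\Gamma(2\beta_K+\eta)$ under (Ua) or (Ub).*

*In (b) and (c), let each $h^s$ be uniform on $[-\sigma,\sigma]^m$, with $\sigma\ge2$.*

*(b) There is an instance with $\mathbb E\,\mathcal L_K(\mathcal V_0)\ge1/(2\sigma)$ for every $K$.*

*(c) For every $K$, there is an instance on which each fixed finite dictionary has $\mathbb E\,\mathcal L_K(\mathcal V)=\Omega(\sigma^{-K})$.*

*Proof.* (a) Suppose $h-T\hat x\notin Z_K$. Take $B$ and $J$ as in Proposition 4, so that $\dim D_J\le K-1$. Every $z\in P\cap X$ is within distance $1\le\rho$ of $\hat x$. It therefore has an optimal dual vertex $\mu_z\in D_J$. Put
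$$\omega_z=Q_h(z)-(\mu^B)^\top h=(\mu_z-\mu^B)^\top h-\mu_z^\top Tz.$$
For fixed $B$, $J$ and $(\mu_z)_z$, the vector $\omega$ is an affine function of the projection of $h$ onto the linear space parallel to $D_J$. Hence $\omega$ lies in one of finitely many affine spaces of dimension at most $K-1$.

The exact vectors at $\hat x$ are the $\pi$-parts of the optimal solutions of
$$\max\{\theta-\pi^\top\hat x:\theta-\pi^\top z\le\omega_z,\ z\in P\cap X\}.$$
The constraint matrix is fixed. So the least-norm point of an optimal minimal face is the image of $\omega$ under one of finitely many linear maps. Some exact vector therefore lies in one of finitely many linear spaces of dimension at most $K$.

Let $\mathcal V$ consist of $\mathcal V_0$ and bases of these spaces. The deficit vanishes outside $Z_K$, and it is always at most $\Gamma$ by Theorem 5. Apply Proposition 6.

(b) Take $P=[0,1]^2$ and $Q_h(x)=|h-2x_1-x_2|$. The Benders vectors are $\pm(2,1)$. At $\hat x=(1/2,0)$ we have $F_h(\hat x)=1$ for $h\in[0,2]$. A cut whose vector is a multiple of $(2,1)$ has the same value at $\hat x$ as at the feasible point $(0,1)$, so this value is at most $|h-1|$. The expected deficit is at least
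$$\frac1{2\sigma}\int_0^2(1-|h-1|)\,dh=\frac1{2\sigma}.$$

(c) Take $P=[0,1]^{K+1}$ and $Q_h(x)=\sum_i\max\{h_i-x_i,0\}$. With probability $\Omega(\sigma^{-K})$, we have $h_1,\dots,h_K\in[0,1]$ and $h_{K+1}\ge1$. Then $F_h$ is affine with gradient $-\pi^*$, where $\pi^*=(h_1,\dots,h_K,1)$.

At the center of the cube, the deficit is half the $\ell_1$-distance from $\pi^*$ to $U_K(\mathcal V)$. Each subspace in $U_K(\mathcal V)$ meets the hyperplane $\pi_{K+1}=1$ in a null set. The conditional mean of this distance is therefore a positive constant. ∎

### 5.2 Deterministic Second-Stage Rows

We return to general $X$ and $Y$. Suppose that only some coordinates of $h^s$ are random, that these satisfy (Ub), and that the others are the same in all scenarios. The deterministic rows then behave like first-stage rows.

For $B\in\mathcal B$ and $I\subseteq B$, let $H_{B,I}$ be the span of rows $I$ of $W_B^{-1}$. Fix a basis of its subspace of vectors that vanish in the random coordinates. Scale each basis vector $\nu$ so that its coefficients in rows $I$ have $\ell_1$-norm one. The number $\nu^\top h^s$ is deterministic. Enlarge $R(x)$ by the span of those vectors $T^\top\nu$ for which $|\nu^\top(h^s-Tx)|\le\tau$.

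**Proposition 15.** *With this enlargement of $R(x)$, the bound $\mathbb E\,\mathcal L_K^+(\mathcal V_0)\le\Gamma(2\beta_K+\eta)$ holds, with $\beta_K$ as under (Ub).*

*Proof.* Take $B$ and $J$ as in Proposition 4, and put $I=B\setminus J$. Then $D_J\subseteq\mu^B+H_{B,I}$. Every basis vector $\nu$ chosen for $(B,I)$ satisfies $|\nu^\top(h-Tx)|\le\tau$.

Suppose that the projection of $H_{B,I}$ onto the random coordinates has dimension at most $K-1$. Choose at most $K$ vertices whose projections affinely span the projection of $D_J$. Every $\mu\in D_J$ is an affine combination of these vertices plus a linear combination of the vectors $\nu$. By Theorem 3(a) and Proposition 4, the deficit is zero.

Otherwise, $K$ rows in $I$ have a nonsingular submatrix in the random columns. Restrict the union defining $Z_K$ to such sets of rows. The proof of Proposition 6 under (Ub) applies unchanged to this union, and each deficit is at most $\Gamma$. ∎

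In particular, nothing is added to $R(x)$ when the deterministic rows do not involve $x$.

## 6 Conclusion

Up to nearly tight first-stage rows, the number of Benders cuts needed to span an exact Lagrangian cut is controlled by the number of small basic variables in the recourse LP. Under right-hand-side noise, each additional cut gains one power of $\sigma$. For a general integer first stage and continuous recourse, no fixed dictionary improves this exponent. For a binary first stage, a different dictionary can do much better.

The results have three limitations. They compare with $z_D$ rather than $z_{\rm IP}$, and the lower bounds take the worst first-stage cost. The rates are informative only when $\sigma$ is large relative to $\tau$. The upper bounds require suitably chosen vectors and do not cover the rule of keeping the $K$ most recent Benders cuts. We have not run experiments, and a computational comparison of that rule with the selection rule of Section 3 is a natural next step.
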